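\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\cE{{\mathcal E}}
\newcommand\cL{{\mathcal L}}
\newcommand\cB{{\mathcal B}}
\newcommand\CLS{C_{\rm LS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The logarithmic Sobolev constant of beta Laguerre ensembles up to a bounded error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Trinh and Trinh obtained two Poincar\'e inequalities for beta Laguerre ensembles, with weights $\lambda$ and $\lambda^2$. We ask how far they can be improved. The main result concerns the logarithmic Sobolev inequality with weight $\lambda$. In the normalization where the spectral gap is one, the determinant forces its constant to be at least
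\[
\Lambda=\frac1N\sum_{k=1}^N\log\Big(1+\frac{2}{\beta(M-N+k)}\Big).
\]
We prove that the constant is at most $\Lambda+K$, with $K$ universal, for all $N\ge1$, $M>N-1$ and $\beta>0$. This includes the range in which the curvature is unbounded below. When $N/M\to\gamma\in(0,1)$, the constant stays bounded if and only if $\beta N$ stays away from zero. We also find the exact Poincar\'e constant for the weight $\lambda^2$, which changes form at $\beta(M-N+1)=4$.
\end{abstract}

\section{Introduction}

Fix an integer $N\ge1$ and real numbers $\beta>0$ and $M>N-1$. The beta Laguerre ensemble is the random configuration $0<\lambda_1<\dots<\lambda_N$ with density proportional to
\begin{equation}\label{density}
\prod_{i<j}(\lambda_j-\lambda_i)^\beta\prod_{i=1}^N\lambda_i^{a-1}e^{-\frac{\beta M}2\lambda_i},\qquad a=\frac\beta2(M-N+1).
\end{equation}
By \cite{DE}, the numbers $\sqrt{\beta M\lambda_i}$ are distributed as the singular values of a bidiagonal matrix with independent chi entries. The degrees of freedom are $\beta M,\dots,\beta(M-N+1)$ on the diagonal and $\beta(N-1),\dots,\beta$ below it.

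Trinh and Trinh \cite{TT} proved a law of large numbers and a central limit theorem for linear statistics $F=\sum_if(\lambda_i)$ when $N/M\to\gamma\in(0,1)$ and $\beta N\to2c\in(0,\infty]$. In Section~4.2 of their paper they show, for such $F$, that
\begin{align}
\Var[F]&\le\frac4{\beta M}\,\Ex\sum_i\lambda_i(\partial_iF)^2,\label{TT1}\\
\Var[F]&\le\frac1{a-1}\,\Ex\sum_i\lambda_i^2(\partial_iF)^2\qquad(a>1).\label{TT2}
\end{align}
Inequality \eqref{TT1} holds at every temperature, and it is what carries their central limit theorem from polynomials to $C^1$ functions. We determine how far the constants in \eqref{TT1} and \eqref{TT2} can be lowered, and at what price the variance in \eqref{TT1} can be replaced by the entropy
\[
\Ent[F^2]=\Ex[F^2\log F^2]-\Ex[F^2]\log\Ex[F^2].
\]

For Gaussian beta ensembles, Chafa\"\i\ and Lehec \cite{CL} showed that convexity gives the optimal Poincar\'e and logarithmic Sobolev constants, and they suggested studying the Laguerre case. Chan-Ashing \cite{CA} proved a curvature bound and a logarithmic Sobolev inequality for \eqref{density}, working under the assumptions $\beta\ge1$ and $a>1$. The convexity argument extends to $a\ge1/2$. For $a<1/2$, the Hessian of the potential in the variables $\sqrt{\lambda_i}$ is unbounded below. This case occurs in the high temperature regime of \cite{TT} whenever $c<\gamma/(2-2\gamma)$.

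The loss of convexity has a real effect. For $N=1$, Miclo \cite{Miclo} showed that the logarithmic Sobolev constant is of order $\log(1/a)$ as $a\to0$. Thus tensorizing over the bidiagonal entries, as in the proof of \eqref{TT1}, loses a factor $\log N$ at high temperature because of the entry $\chi_\beta$. Uniform logarithmic Sobolev inequalities at this temperature scale were recently obtained for a different model, the planar Coulomb gas \cite{Ros}.

In the following statements, $F$ ranges over all square integrable, locally Lipschitz functions on $\Omega=\{0<\lambda_1<\dots<\lambda_N\}$.

\begin{theorem}[Optimal Poincar\'e inequalities]\label{thm:P}
For all $N\ge1$, $M>N-1$ and $\beta>0$, the following hold.
\begin{itemize}
\item[\rm(i)] $\displaystyle\Var[F]\le\frac2{\beta M}\,\Ex\sum_i\lambda_i(\partial_iF)^2$.
\item[\rm(ii)] $\displaystyle\Var[F]\le A(a)\,\Ex\sum_i\lambda_i^2(\partial_iF)^2$, where
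$A(a)=\begin{cases}4/a^2,&0<a\le2,\\ 1/(a-1),&a\ge2.\end{cases}$
\end{itemize}
For each choice of the parameters both constants are optimal, even among linear statistics.
\end{theorem}

Part (i) restates the known spectral gap of the Laguerre operator \cite{BF,CA}. We include a short proof because we need it below. Part (ii) shows that \eqref{TT2} is optimal exactly when $a\ge2$, and it removes the restriction $a>1$.

The main result is the next theorem. Let $\CLS$ be the smallest constant such that, for all $F$,
\begin{equation}\label{LSI}
\Ent[F^2]\le\CLS\,\frac2{\beta M}\,\Ex\sum_i\lambda_i(\partial_iF)^2,
\end{equation}
and put
\[
\Lambda=\frac1N\sum_{k=1}^N\log\Big(1+\frac2{\beta(M-N+k)}\Big).
\]

\begin{theorem}[The logarithmic Sobolev constant]\label{thm:LS}
There is a universal constant $K$ such that the following hold for all $N\ge1$, $M>N-1$ and $\beta>0$.
\begin{itemize}
\item[\rm(i)] $\CLS\ge\max\{4,\Lambda\}$. The bound $\Lambda$ is given by the test function $F=\prod_i\lambda_i$.
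\item[\rm(ii)] $\CLS\le\Lambda+K$.
\end{itemize}
\end{theorem}

In terms of the bidiagonal model, $\CLS$ is, up to a bounded error, the \emph{average} of the logarithmic Sobolev constants of the \emph{diagonal} entries. Tensorization would give the maximum over all entries.

\begin{corollary}\label{cor}
\begin{itemize}
\item[\rm(i)] If $M\ge N$, then $0\le\CLS-\log(1+\frac2{\beta M})\le K+1$. In particular, when $N/M\to\gamma\in(0,1)$, the constant $\CLS$ stays bounded if and only if $\liminf\beta N>0$.
\item[\rm(ii)] On an arbitrary family of parameters, $\CLS$ is bounded if and only if $\beta M$ is bounded away from zero and $N^{-1}\log(1/a)$ is bounded above.
\end{itemize}
\end{corollary}

So \eqref{TT1} improves to a uniform logarithmic Sobolev inequality in every regime treated in \cite{TT}, and this improvement fails as soon as $\beta N\to0$. For fixed $\beta$, the constant remains bounded even when $a$ is exponentially small in $N$. By Herbst's argument \cite{BGL}, a $1$-Lipschitz function of $(\sqrt{\lambda_i})_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2\beta Mt^2/(\Lambda+K))$. We do not optimize $K$, and we do not find the exact value of $\CLS$ for $a<1/2$.

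The upper bound is proved by splitting $\Omega$ according to the size of the trace. Where the trace is large, a heat kernel estimate produces the term $\Lambda$. Where it is small, we transport mass in coordinates that make the potential convex for every $a>0$. These coordinates develop the substitution $Y=X^k$ that \cite{TT} applies to a single chi variable.

Section~2 collects facts about the ensemble, its orthogonal polynomials and a matrix model. Theorem~\ref{thm:P} is proved in Section~3, and Theorem~\ref{thm:LS} and its corollary in Section~4.

\section{Scaled ensembles and a random matrix model}

\subsection{Scaled ensembles}

Put
\[
\theta=\beta/2,\qquad a_k=a+(k-1)\theta,\qquad b=a_N=\theta M,\qquad x_k=b\lambda_k.
\]
The law $\mu=\mu_{N,a}$ of $x\in\Omega$ has density
\[
Z_{N,a}^{-1}\,\Delta(x)^{2\theta}\prod_kx_k^{a-1}e^{-x_k},\qquad\Delta(x)=\prod_{i<j}(x_j-x_i).
\]
By the Laguerre form of Selberg's integral \cite{For}, $Z_{N,a}=c_{N,\theta}\prod_k\Gamma(a_k)$, with $c_{N,\theta}$ independent of $a$. We write
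\[
S=\sum_kx_k,\qquad DF=(\sqrt{x_k}\,\partial_kF)_k,\qquad\cE(F)=\Ex|DF|^2.
\]
Then \eqref{LSI} reads $\Ent[F^2]\le\CLS\,\cE(F)$, and $\Lambda=N^{-1}\sum_k\log(1+1/a_k)$. We write $\CLS(N,a)$ when the parameters matter, with $\theta$ fixed. The letter $K$ denotes universal constants which may change from line to line, and $\Psi=\Gamma'/\Gamma$.

Call $F$ \emph{regular} if it is bounded and locally Lipschitz, vanishes for large $S$, and has $\cE(F)<\infty$. An inequality of the form $\Ent[F^2]\le C\cE(F)+C'\Ex[F^2]$ need only be checked for regular $F$. Indeed, for general $F$ with $\cE(F)<\infty$, truncate at $\pm n$ and multiply by $\min\{1,(n-\sqrt S)_+\}$. Since $|D\sqrt S|=1/2$, the right-hand side converges as $n\to\infty$, and Fatou's lemma applies on the left.

\begin{lemma}\label{lem:scaling}
\begin{itemize}
\item[\rm(i)] The sum $x_1+\dots+x_k$ is stochastically dominated by a gamma variable of shape $ka_k$. The trace $S$ is a gamma variable of shape $Nb$.
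\item[\rm(ii)] Let $\xi_k=x_k/x_{k+1}$. Then $\Ex\log\xi_k\le-1/(ka_k)$, and for $s>0$ and $I\subset\{1,\dots,N-1\}$,
\[
\Ex\prod_{i\in I}\xi_i^s\le\prod_{i\in I}\frac{ia_i}{ia_i+s}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the ratios $\rho_i=x_i/x_k$, $i\le k$, and on $x_{k+1},\dots,x_N$. The density of $r=x_k$ is then proportional to
\[
r^{ka_k-1}\,e^{-r\sum_{i\le k}\rho_i}\prod_{i\le k<j}(x_j-r\rho_i)_+^{2\theta}.
\]
The last product is nonincreasing in $r$, and it is empty when $k=N$. This gives (i). The exponential is also nonincreasing, so for $k<N$ the conditional law of $\xi_k$ is dominated by ${\rm Beta}(ka_k,1)$. The conditioning determines every $\xi_i$ with $i\ne k$. Removing one factor at a time gives (ii).
\end{proof}

The Vandermonde factor is invariant under translation along $(1,\dots,1)$. Integrating by parts in that direction gives, with $H=\sum_kx_k^{-1}$,
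\begin{equation}\label{inverse}
\Ex H=\frac N{a-1}\quad(a>1),\qquad\Var[H]=\frac1{a-1}\Ex\sum_kx_k^{-2}\quad(a>2).
\end{equation}
These are the cases $g=1$ and $g=H$ of $\Ex\sum_k\partial_kg=\Ex[g\,(N-(a-1)H)]$. The boundary term at $x_1=0$ vanishes in the stated ranges.

\subsection{Generalized Laguerre polynomials}

Consider the operator
\[
\cL=\sum_kx_k\partial_k^2+\sum_k\Big(a-x_k+2\theta\sum_{j\ne k}\frac{x_k}{x_k-x_j}\Big)\partial_k.
\]
If $P$ is a symmetric polynomial and $F$ is regular or a polynomial, then
\begin{equation}\label{ibp}
\Ex[F\,\cL P]=-\Ex[DF\cdot DP].
\end{equation}
To see that there is no boundary term, let $X_k=x_k\partial_kP$ and $X_0=x_0=0$. Insert the cutoff $\chi_\delta=\prod_k\chi((x_k-x_{k-1})/\delta)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. The polynomial $X_k-X_{k-1}$ is divisible by $x_k-x_{k-1}$. Hence $X\cdot\nabla\chi_\delta$ is dominated by a fixed polynomial, and it tends to zero pointwise as $\delta\to0$.

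We have $\cL S=Nb-S$ and $|DS|^2=S$. So \eqref{ibp} gives
\[
\Ex[F^2(S-Nb)]=2\Ex[F\,DF\cdot DS]\le2\cE(F)+\tfrac12\Ex[F^2S],
\]
that is,
\begin{equation}\label{lyap}
\Ex[F^2S]\le4\cE(F)+2Nb\,\Ex[F^2].
\end{equation}

Let $\kappa$ run over partitions with at most $N$ parts. Let $C_\kappa$ be the Jack polynomials of parameter $1/\theta$, normalized by $\sum_{|\kappa|=n}C_\kappa=S^n$. Each $C_\kappa$ is a nonnegative combination of monomial symmetric functions indexed by partitions dominated by $\kappa$ \cite{KS}. On $\Omega$, the largest monomial that can occur is $\prod_ix_{N+1-i}^{\kappa_i}$. Therefore
\begin{equation}\label{jack}
0\le\frac{C_\kappa(x)}{C_\kappa(1^N)}\le\prod_ix_{N+1-i}^{\kappa_i}.
\end{equation}

We use the following form of the Hille--Hardy formula.

\begin{lemma}[{\cite[Sections 2 and 4]{BF}}]\label{lem:HH}
The normalized generalized Laguerre polynomials $P_\kappa$ form a basis of the symmetric polynomials. They are orthonormal in $L^2(\mu)$ and satisfy $\cL P_\kappa=-|\kappa|P_\kappa$. For $0<r<1$,
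\[
\sum_\kappa r^{|\kappa|}P_\kappa(x)^2=(1-r)^{-Nb}e^{-\frac{2rS}{1-r}}\sum_\kappa\Big(\frac r{(1-r)^2}\Big)^{|\kappa|}\frac{C_\kappa(x)^2}{[b]_\kappa\,|\kappa|!\,C_\kappa(1^N)}.
\]
Here $[b]_\kappa=\prod_i(a_{N+1-i})_{\kappa_i}$ and $(s)_n=s(s+1)\cdots(s+n-1)$.
\end{lemma}

Since $\mu$ has exponential moments, the $P_\kappa$ are complete in $L^2(\mu)$.

\subsection{Adding a column}

The model in this subsection comes from \cite{FR,DEKV}. Let $N\ge2$. Take independent random variables $y\sim\mu_{N-1,a+\theta}$, $w_1,\dots,w_{N-1}\sim{\rm Gamma}(\theta)$ and $w_N\sim{\rm Gamma}(a)$, and set
\[
B=\begin{pmatrix}\sqrt{y_1}&&&\sqrt{w_1}\\&\ddots&&\vdots\\&&\sqrt{y_{N-1}}&\sqrt{w_{N-1}}\\&&&\sqrt{w_N}\end{pmatrix}
=U\diag(\sqrt{x_1},\dots,\sqrt{x_N})\,Q^t,
\]
with $U$ and $Q$ orthogonal and the $x_k$ increasing. Let $q_k=Q_{Nk}^2$.

\begin{lemma}\label{lem:column}
The vector $x$ has law $\mu_{N,a}$, and $\Ex[q_k\mid x]=1/N$.
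\end{lemma}

\begin{proof}
The matrix $BB^t$ is a rank one perturbation of $\diag(y_1,\dots,y_{N-1},0)$. For fixed $y$, the map $w\mapsto x$ is a diffeomorphism onto $\{0<x_1<y_1<\dots<y_{N-1}<x_N\}$. With $y_N=0$, its inverse is
\[
w_j=\frac{\prod_i|x_i-y_j|}{\prod_{l\ne j}|y_l-y_j|}.
\]
Cauchy's determinant gives $|\det(\partial w/\partial x)|=\Delta(x)/(\Delta(y)\prod_{j<N}y_j)$. Also $\sum w_j+\sum y_j=\sum x_i$. So $(x,y)$ has density proportional to
\[
\Delta(x)\prod_ix_i^{a-1}e^{-x_i}\ \times\ \Delta(y)\prod_{i\le N,\,j<N}|x_i-y_j|^{\theta-1}.
\]
By the Dixon--Anderson integral \cite[Section 4.2]{For}, the second factor integrates in $y$ to a constant times $\Delta(x)^{2\theta-1}$. After normalization, it is the density of the zeros of $s\mapsto\sum_kq'_k/(s-x_k)$, where $q'$ is ${\rm Dirichlet}(\theta,\dots,\theta)$. The upper left block of $B^tB$ is $\diag(y)$, so Cramer's rule gives
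\[
\sum_k\frac{q_k}{s-x_k}=\frac{\prod_{j<N}(s-y_j)}{\prod_k(s-x_k)}.
\]
Hence, given $x$, the vector $q$ has the law of $q'$.
\end{proof}

\begin{lemma}\label{lem:recursion}
For $N\ge2$,
\[
\CLS(N,a)\le\frac{N-1}N\,\CLS(N-1,a+\theta)+\frac1N\max\{\CLS(1,a),\CLS(1,\theta)\}.
\]
\end{lemma}

\begin{proof}
Regard a regular $F$ as a function of the matrix $B$. Its gradient is $2U\diag(\sqrt{x_k}\,\partial_kF)Q^t$. The $j$th column of this gradient has squared norm $4\sum_kQ_{jk}^2x_k(\partial_kF)^2$. Consequently
\[
\sum_iw_i(\partial_{w_i}F)^2=\sum_kq_kx_k(\partial_kF)^2,\qquad
\sum_{j<N}y_j(\partial_{y_j}F)^2\le\sum_k(1-q_k)x_k(\partial_kF)^2.
\]
By Lemma~\ref{lem:column}, the right-hand sides have means $\cE(F)/N$ and $(1-1/N)\cE(F)$. Now use the subadditivity of entropy over the independent variables $y,w_1,\dots,w_N$, and apply the logarithmic Sobolev inequality of each.
\end{proof}

\section{Optimal Poincar\'e inequalities}

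\subsection{Convexity after a change of variables}

Let $p\colon\R\to[0,1]$ be continuous, piecewise $C^1$ and nondecreasing. Let $\psi$ satisfy $\psi'>0$ and $\psi''=p\psi'$. We use the coordinates
\[
u_k=\log x_k,\qquad z_k=\psi(u_k).
\]
The image of $\Omega$ is convex. On it, the law of $z$ is $e^{-V(z)}dz$, where
\[
V={\rm const}+\sum_k\big(x_k-au_k+\log\psi'(u_k)\big)-2\theta\sum_{i<j}\log(x_j-x_i).
\]
Along any segment, $V$ is $C^1$ and piecewise $C^2$. The next lemma says that each particle gains convexity from all the particles below it.

\begin{lemma}\label{lem:convex}
Along a segment $t\mapsto z(t)$, put $v_k=\dot u_k=\dot z_k/\psi'(u_k)$ and $p_k=p(u_k)$. Except at finitely many $t$,
\[
\ddot V\ge\sum_km_kv_k^2,\qquad m_k=(1-p_k)x_k+p'(u_k)-p_k^2+p_k\big(a+2\theta(k-1)(1-p_k)\big).
\]
\end{lemma}

\begin{proof}
From $\ddot z_k=0$ we get $\dot v_k=-p_kv_k^2$. Hence $\dot x_k=x_kv_k$ and $\ddot x_k=(1-p_k)x_kv_k^2$. The $k$th one-particle term has second derivative
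\[
\big((1-p_k)x_k+ap_k+p'(u_k)-p_k^2\big)v_k^2.
\]
For $i<j$, let $g=(x_jv_j-x_iv_i)/(x_j-x_i)$. Using first $p_i\le p_j$ and then $v_i^2\ge2v_iv_j-v_j^2$, we obtain
\begin{align*}
-\frac{d^2}{dt^2}\log(x_j-x_i)&=g^2-\frac{(1-p_j)x_jv_j^2-(1-p_i)x_iv_i^2}{x_j-x_i}\\
&\ge g^2-(1-p_j)(2gv_j-v_j^2)\\
&\ge p_j(1-p_j)v_j^2.
\end{align*}
Summing over $i<j$ finishes the proof.
\end{proof}

\subsection{Upper bounds and extremal test functions}

We use the Brascamp--Lieb inequality in the form \cite[Proposition 2.1]{BL}. If $e^{-V}dz$ is a probability measure on an open convex set and $V$ is $C^2$ with positive definite Hessian, then $\Var[F]\le\Ex[\nabla F\cdot({\rm Hess}\,V)^{-1}\nabla F]$ for locally Lipschitz $F$.

\begin{proof}[Proof of Theorem~{\rm\ref{thm:P}}]
If $p$ is constant and all $m_k$ are positive, Lemma~\ref{lem:convex} gives
\[
\Var[F]\le\Ex\sum_k\frac{x_k^2(\partial_kF)^2}{m_k}.
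\]
For $p=0$ we have $m_k=x_k$, so $\Var[F]\le\cE(F)$. This is (i), and $F=S$ gives equality. For $p=\min\{1,a/2\}$ we have $m_k\ge p(a-p)=1/A(a)$, which is (ii).

If $a>2$, then $F=\sum_kx_k^{-1}$ gives equality in (ii), by \eqref{inverse}. If $a\le2$, take $F=\sum_kx_k^{-s}$ and let $s\uparrow a/2$. For $r>0$, the moment $\Ex x_1^{-r}$ is finite exactly when $r<a$. Thus $\Ex F$ stays bounded, while $\Ex[F^2]$ is finite and tends to infinity. Since $\sum_kx_k^2(\partial_kF)^2\le s^2F^2$, the best constant is at least $4/a^2$.
\end{proof}

\begin{remark}\label{rem:BE}
\begin{itemize}
\item[(i)] Replacing $x^{-s}$ by $(x+\delta)^{-s}$ and letting $\delta\to0$ shows that $A(a)$ is also optimal for test functions $f\in C^1(\R)$.
\item[(ii)] If $a\ge1/2$, take $p=1/2$ and $z_k=2\sqrt{x_k}$. Then $\ddot V\ge|\dot z|^2/2$, and the Bakry--\'Emery criterion gives $\CLS\le4$. By Theorem~\ref{thm:LS}(i), $\CLS=4$ in this range.
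\end{itemize}
\end{remark}

\section{The logarithmic Sobolev constant}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:LS}(i)}]
Let $F=\prod_kx_k^{s/2}$ with $s\ge2$. The normalization of $F^2\mu_{N,a}$ is $\mu_{N,a+s}$. The formula for $Z_{N,a}$ and \eqref{inverse} give
\[
\frac{\Ent[F^2]}{\Ex[F^2]}=\sum_k\Big(s\Psi(a_k+s)-\log\frac{\Gamma(a_k+s)}{\Gamma(a_k)}\Big),\qquad
\frac{\cE(F)}{\Ex[F^2]}=\frac{Ns^2}{4(a+s-1)}.
\]
Take $s=2$. Since $\Psi(a_k+2)\ge\log(a_k+1)$, the $k$th summand is at least $\log(1+1/a_k)$. Hence $\CLS\ge(1+a)\Lambda\ge\Lambda$.

Now let $s\to\infty$ with the parameters fixed. By Stirling's formula, the two ratios are
\[
Ns+\sum_k(\tfrac12-a_k)\log s+O(1)\qquad\text{and}\qquad\tfrac14Ns+O(1).
\]
Hence $\CLS\ge4$.
\end{proof}

The last expansion also shows that $\CLS>4$ whenever $N^{-1}\sum_ka_k<1/2$.

\subsection{Large trace}

The quantity $\Lambda$ enters the upper bound through the following heat kernel estimate.

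\begin{lemma}\label{lem:kernel}
For $x\in\Omega$, we have $\sum_\kappa e^{-(\Lambda+1)|\kappa|}P_\kappa(x)^2\le e^{Nb+3S}$.
\end{lemma}

\begin{proof}
Suppose that $\kappa$ has $l$ nonzero parts. The numbers $\log(1+1/a_{N+1-i})$ increase with $i$ and have mean $\Lambda$. Therefore
\[
\prod_{i\le l}a_{N+1-i}\ge e^{-l\Lambda}\ge e^{-|\kappa|\Lambda}.
\]
Also $(s)_n\ge s\,(n-1)!\ge s\,2^{-n}n!$ for $s>0$ and $n\ge1$. Thus $[b]_\kappa\ge(2e^\Lambda)^{-|\kappa|}\prod_i\kappa_i!$.

For $r=e^{-\Lambda-1}$ we have $r/(1-r)^2\le e^{-\Lambda}$ and $(1-r)^{-1}\le e$. By Lemma~\ref{lem:HH} and \eqref{jack}, the sum is at most
\[
e^{Nb}\sum_\kappa\frac{C_\kappa(x)}{|\kappa|!}\prod_i\frac{(2x_{N+1-i})^{\kappa_i}}{\kappa_i!}
\le e^{Nb+2S}\sum_\kappa\frac{C_\kappa(x)}{|\kappa|!}=e^{Nb+3S}.\qedhere
\]
\end{proof}

We turn this into an entropy bound by differentiating an interpolation inequality, a device that goes back to Hirschman \cite{Hir}.

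\begin{lemma}\label{lem:large}
Let $F$ be regular.
\begin{itemize}
\item[\rm(i)] $\Ent[F^2]\le(\Lambda+13)\cE(F)+7Nb\,\Ex[F^2]$.
\item[\rm(ii)] If $F$ vanishes on $\{S<4Nb\}$, then $\Ent[F^2]\le(\Lambda+27)\cE(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $F=\sum f_\kappa P_\kappa$ be a polynomial with $\sum f_\kappa^2=1$. For $0\le\Re\zeta\le1$, put
\[
F_\zeta=e^{-\zeta(Nb+3S)/2}\sum_\kappa e^{-\zeta(\Lambda+1)|\kappa|/2}f_\kappa P_\kappa.
\]
If $\Re\zeta=0$, then $\|F_\zeta\|_2=1$. If $\Re\zeta=1$, then $\|F_\zeta\|_\infty\le1$ by the Cauchy--Schwarz inequality and Lemma~\ref{lem:kernel}. Complex interpolation gives $\Ex|F_s|^{2/(1-s)}\le1$ for $0\le s<1$, with equality at $s=0$. For $s\le1/2$, the integrand and its derivative in $s$ are dominated by a polynomial. Differentiating at $s=0$ yields
\[
\Ent[F^2]\le(\Lambda+1)\sum_\kappa|\kappa|f_\kappa^2+\Ex[F^2(Nb+3S)].
\]
The sum equals $\cE(F)$ by \eqref{ibp}, so \eqref{lyap} gives (i) for symmetric polynomials.

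For regular $F$, let $F_n$ be its orthogonal projection on the span of $\{P_\kappa:|\kappa|\le n\}$. By \eqref{ibp}, $\Ex[DF\cdot DF_n]=\cE(F_n)$, whence $\cE(F_n)\le\cE(F)$. Since $F_n\to F$ in $L^2$, Fatou's lemma along a subsequence gives (i).

Under the hypothesis of (ii), inequality \eqref{lyap} implies $Nb\,\Ex[F^2]\le2\cE(F)$. Insert this into (i).
\end{proof}

\subsection{Small trace}

The term $7Nb\,\Ex[F^2]$ is of order $N$ or larger in the regimes of \cite{TT}, and it remains to remove it. Throughout this subsection we assume that
\begin{equation}\label{assume}
a\ge\theta\qquad\text{and}\qquad Nb\ge1.
\end{equation}
The first condition means that $M\ge N$. It makes $a_k/k$ nonincreasing, so that
\begin{equation}\label{ratio}
a_k\ge\frac kl\,a_l\qquad(k\le l).
\end{equation}
Our goal is the following estimate, in which $\Lambda$ does not appear.

\begin{lemma}\label{lem:small}
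Assume \eqref{assume} and let $T\ge1$. If $F$ is regular and vanishes on $\{S>TNb\}$, then
\[
\Ent[F^2]\le KT^{2/3}\cE(F)+K\,\Ex[F^2].
\]
\end{lemma}

We start with two estimates on the positions of the particles. Put
\[
\varepsilon=2^{-8},\qquad\ell(s)=1+\tfrac35\log_+(1/s),\qquad j_k=N+1-k.
\]
Note that $x_k\le S/j_k$. Call an index $k$ \emph{exceptional} for $x$ if
\[
k\le N/4,\qquad a_k<\varepsilon\qquad\text{and}\qquad x_k>a_k.
\]
Let $n(x)$ be the largest exceptional index, or $0$ if there is none.

\begin{lemma}\label{lem:positions}
Assume \eqref{assume}.
\begin{itemize}
\item[\rm(i)] $\Ex\,e^{n(x)/4}\le K$.
\item[\rm(ii)] If $b\le1/2$, then the set
\[
G=\Big\{y\in\Omega:\ \ell(y_k)\le368\max\Big\{1,\frac{j_k}{Nb}\Big\}^2\ \text{ for all }k>N/4\Big\}
\]
satisfies $\mu(G)\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $k\le N/4$ and $a_k<\varepsilon$. If $x_k>a_k$, then $x_{2k}\ge1$ or $x_k/x_{2k}>a_k$. In the first case, $x_1+\dots+x_{4k}\ge2k$. By Lemma~\ref{lem:scaling}(i), \eqref{ratio} and the exponential Markov inequality, this has probability at most $e^{-k}2^{16ka_k}\le e^{-k/2}$.

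For the second case, use Lemma~\ref{lem:scaling}(ii) with $s=k/2$ and $I=\{k,\dots,2k-1\}$. Since $ia_i\le4ka_k$ on $I$, the probability is at most $a_k^{-k/2}(8a_k)^k\le2^{-k}$. Thus $\mu(n=k)\le2e^{-k/2}$, which proves (i).

(ii) Put
\[
\tau_k=\sum_{i=k}^N\frac1{ia_i},\qquad e_k=\Ex\log x_k+\tau_k.
\]
By Lemma~\ref{lem:scaling}(ii), $e_k$ is nondecreasing in $k$. Differentiating $\log Z_{N,a}$ in $a$ gives
\begin{equation}\label{sum-e}
\sum_ke_k=\sum_k\Big(\Psi(a_k)+\frac1{a_k}\Big)=\sum_k\Psi(a_k+1)\ge-N.
\end{equation}
By \eqref{ratio}, $ia_i\ge i^2b/N$. If $j_k\le Nb$, then $k>N/2$ and so $\tau_k\le4$. Since $\Ex x_k\le Nb/j_k$, Jensen's inequality gives $e_k\le4+\log(Nb/j_k)$ for these $k$. At $j_k=\lfloor Nb\rfloor$ this bound is at most $5$. By monotonicity, $e_k\le5+\log_+(Nb/j_k)$ for every $k$, and hence
\[
\sum_k(e_k)_+\le5N+Nb\le6N.
\]
Together with \eqref{sum-e}, this gives $ke_k\ge\sum_{i\le k}e_i\ge-7N$.

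For $k>N/4$ we therefore have $e_k\ge-28$, and also $\tau_k\le16j_k/(Nb)$. If moreover $j_k\ge Nb$, then $\Ex\log_+x_k\le\Ex x_k\le1$, and so
\[
\Ex\,\ell(x_k)\le1+\Ex\log_+x_k-e_k+\tau_k\le46\,\frac{j_k}{Nb}.
\]
For $m\ge1$, let $k(m)$ be the smallest $k>N/4$ with $j_k\le2^mNb$. Then $j_{k(m)}\ge Nb$, so $\sum_{m\ge1}4^{-m}\ell(x_{k(m)})$ has mean at most $46$. With probability at least $1/2$, this sum is at most $92$. On that event, given $k>N/4$, choose the least $m\ge1$ with $j_k\le2^mNb$. Then $\ell(x_k)\le\ell(x_{k(m)})\le92\cdot4^m$ and $2^m\le2\max\{1,j_k/(Nb)\}$. Hence $x\in G$.
\end{proof}

When $b>1/2$, we set $G=\Omega$.

We now choose the coordinates. In Lemma~\ref{lem:convex}, take $p(u)=1/(2\ell(e^u))$. This corresponds to
\[
z_k=\begin{cases}-10\,\ell(x_k)^{1/6},&x_k\le1,\\2\sqrt{x_k}-12,&x_k\ge1,\end{cases}
\qquad
\psi'(u_k)=\begin{cases}\ell(x_k)^{-5/6},&x_k\le1,\\\sqrt{x_k},&x_k\ge1.\end{cases}
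\]
Since $p\le1/2$, we have $m_k\ge x_k/2+p'(u_k)-p_k^2+p_ka_k$. The quantity $p'-p^2$ equals $1/(20\ell^2)$ for $u<0$ and $-1/4$ for $u>0$. Dividing by $(\psi')^2$, we get
\[
\ddot V\ge\sum_kh_k(z_k)\dot z_k^2,\qquad
h_k(z_k)=\begin{cases}\frac1{20}\ell(x_k)^{-1/3}+\frac12a_k\ell(x_k)^{2/3},&x_k<1,\\\frac14,&x_k\ge1.\end{cases}
\]

Let $x,y\in\Omega$ have coordinates $z,z'$, and put $d=z-z'$. Taylor's formula gives
\[
\cB(z',z):=V(z')-V(z)-\nabla V(z)\cdot(z'-z)\ge\sum_k\cB_k,
\]
where $\cB_k=d_k^2\int_0^1(1-t)h_k(z_k-td_k)\,dt\ge0$. We need three consequences:
\begin{align}
d_k^2&\le40\,\ell(x_k)^{1/3}\ell(y_k)^{1/3}\,\cB_k,\label{B1}\\
d_k^2&\le40\,(1\wedge a_k)^{-1/3}\,\cB_k,\label{B2}\\
d_k^2&\le16\,\cB_k+1600\,a_k^{-1/2}.\label{B3}
\end{align}
The first holds because $h_k\ge\ell^{-1/3}/20$, and $\ell$ is monotone and at least $1$. The second holds because $h_k\ge(1\wedge a_k)^{1/3}/20$, as one sees by separating the cases $\ell\le1/a_k$ and $\ell>1/a_k$. For the third, observe that $h_k\ge1/4$ outside the interval $[-10a_k^{-1/4},0]$. If $|d_k|\ge40a_k^{-1/4}$, then $z_k-td_k$ lies in that interval for a set of $t$ of measure at most $1/4$. In that case $\cB_k\ge d_k^2/16$.

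Derivatives in the two coordinate systems are related by
\begin{equation}\label{omega}
(\partial_{z_k}\phi)^2=\omega(x_k)\,x_k(\partial_{x_k}\phi)^2,\qquad\omega(s)=(s\wedge1)\,\ell(s)^{5/3}.
\end{equation}
The next estimate is deterministic.

\begin{lemma}\label{lem:cost}
Assume \eqref{assume} and let $T\ge1$. There is a universal $K_1$ such that, whenever $S(x)\le TNb$ and $y\in G$,
\[
\sum_k\omega(x_k)d_k^2\le K_1T^{2/3}\big(\cB(z',z)+n(x)\big).
\]
\end{lemma}

\begin{proof}
We use throughout that $\omega(s)\le\omega(s)\ell(s)^{1/3}\le K(s\wedge1)^{2/3}$.

Suppose first that $k$ is not exceptional. If $a_k\ge\varepsilon$ or $x_k\le a_k$, then \eqref{B2} gives $\omega(x_k)d_k^2\le K\cB_k$. Otherwise $k>N/4$ and $a_k<\varepsilon$, so $b\le4\varepsilon\le1/2$ by \eqref{ratio}. We have $x_k\le TNb/j_k$ and $y\in G$, so \eqref{B1} gives
\[
\omega(x_k)d_k^2\le K\Big((x_k\wedge1)\max\Big\{1,\frac{j_k}{Nb}\Big\}\Big)^{2/3}\cB_k\le KT^{2/3}\cB_k.
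\]

For exceptional $k$, inequality \eqref{B3} gives
\[
\omega(x_k)d_k^2\le K\cB_k+K\sqrt{(x_k\wedge1)/a_k}.
\]
Let $n=n(x)\ge1$. We claim that $x_n\wedge1\le KTa_n$. The index $n+1$ is not exceptional, and $a_{n+1}\le2a_n$. The claim is immediate if $a_{n+1}\ge\varepsilon$ or $x_{n+1}\le a_{n+1}$. Otherwise $n\le N/4<n+1$, and then $x_n\le\frac43Tb\le\frac{16}3Ta_{n+1}$. This proves the claim. By the ordering of the particles and \eqref{ratio},
\[
\sum_{k\le n}\sqrt{\frac{x_k\wedge1}{a_k}}\le\sqrt{\frac{x_n\wedge1}{a_n}}\,\sum_{k\le n}\sqrt{\frac nk}\le KT^{1/2}n.
\]
Summing over all $k$ finishes the proof.
\end{proof}

The last ingredient is the transport proof of entropy inequalities \cite{OV,CE}. We take as target the measure conditioned on $G$, and we include the argument in the form needed.

\begin{lemma}\label{lem:transport}
Let $\phi$ be bounded and locally Lipschitz, and let $\Phi\ge0$ be measurable. Suppose that
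\[
\nabla_z\phi(z)\cdot(z-z')-\cB(z',z)\le\Phi(z)
\]
for almost every $z$ and every $z'$ representing a point of $G$. Then
\[
\Ent[e^\phi]\le\Ex\big[e^\phi\,(\Phi-\log\mu(G))\big].
\]
\end{lemma}

\begin{proof}
Work in the coordinates $z$. By exhaustion, it is enough to prove the inequality for $\mu$ conditioned on a compact convex subset of the domain that meets $G$ in positive measure. We keep the notation $\mu$ for this measure and normalize $\phi$ so that $\Ex e^\phi=1$.

By McCann's theorem \cite{McC}, there is a coupling $(Z,Z')$ of $e^\phi\mu$ and $\mu(\,\cdot\mid G)$ such that $Z_t=(1-t)Z+tZ'$ has a density $\rho_t$ and $t\mapsto\int\rho_t\log\rho_t$ is convex on $[0,1]$. Let $H_t$ be the relative entropy of the law of $Z_t$ with respect to $\mu$. Then $H_0=\Ent[e^\phi]$ and $H_1=-\log\mu(G)$. The variational formula for entropy and the convexity give
\[
\Ex\phi(Z_t)\le H_t\le(1-t)H_0+tH_1+\Ex\big[V(Z_t)-(1-t)V(Z)-tV(Z')\big],
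\]
with equality at $t=0$. Both $\phi$ and $V$ are Lipschitz on the compact set and almost surely differentiable at $Z$. We may therefore compare the derivatives of the outer terms at $t=0$. This gives
\[
H_0\le H_1+\Ex\big[\nabla\phi(Z)\cdot(Z-Z')-\cB(Z',Z)\big]\le H_1+\Ex\Phi(Z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~{\rm\ref{lem:small}}]
Normalize $\Ex[F^2]=1$. Let $\phi=\log(F^2+\delta)$ and $R=8K_1T^{2/3}$. If $S(x)\le TNb$ and $y\in G$, then \eqref{omega} and Lemma~\ref{lem:cost} give
\[
\nabla_z\phi\cdot d\le\frac R4|D\phi|^2+\frac1R\sum_k\omega(x_k)d_k^2\le\frac R4|D\phi|^2+\frac{\cB(z',z)+n(x)}8.
\]
On $\{S>TNb\}$ the gradient of $\phi$ vanishes. Since $\cB\ge0$, Lemma~\ref{lem:transport} applies with $\Phi=R|D\phi|^2/4+n/8$. We have $e^\phi|D\phi|^2\le4|DF|^2$, so letting $\delta\to0$ gives
\[
\Ent[F^2]\le R\,\cE(F)+\tfrac18\Ex[F^2n]+\log2.
\]
The variational formula for entropy gives $\frac14\Ex[F^2n]\le\Ent[F^2]+\log\Ex e^{n/4}$. By Lemma~\ref{lem:positions}(i), we conclude that $\Ent[F^2]\le2R\,\cE(F)+K$.
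\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:LS}(ii)}]
Assume first that $a\ge\theta$. We claim that
\begin{equation}\label{defective}
\Ent[F^2]\le(\Lambda+K)\cE(F)+K\,\Ex[F^2].
\end{equation}
We may take $F$ regular. If $Nb\le1$, the claim follows from Lemma~\ref{lem:large}(i). If $Nb\ge1$, put
\[
\sigma=\frac\pi2\min\Big\{1,\frac{(\sqrt{S/(Nb)}-2)_+}{\sqrt{\Lambda+1}}\Big\},\qquad F_1=F\cos\sigma,\qquad F_2=F\sin\sigma.
\]
Then $|D\sigma|^2\le1/(\Lambda+1)$, so
\begin{equation}\label{IMS}
\cE(F_1)+\cE(F_2)\le\cE(F)+\frac{\Ex[F^2]}{\Lambda+1}.
\end{equation}
The function $F_2$ vanishes on $\{S<4Nb\}$, and $F_1$ vanishes on $\{S>TNb\}$ with $T=9(\Lambda+1)$. The functional $\Ent$ is convex and homogeneous of degree one, hence subadditive. Lemma~\ref{lem:small} and Lemma~\ref{lem:large}(ii) give
\[
\Ent[F^2]\le K(\Lambda+1)^{2/3}\cE(F_1)+(\Lambda+27)\cE(F_2)+K\,\Ex[F^2].
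\]
By Young's inequality, $K(\Lambda+1)^{2/3}\le\Lambda+K'$ with $K'$ universal. Now \eqref{IMS} yields \eqref{defective}.

Rothaus's lemma \cite[Lemma 5.1.4]{BGL} states that
\[
\Ent[F^2]\le\Ent[(F-\Ex F)^2]+2\Var[F].
\]
Apply \eqref{defective} to $F-\Ex F$ and use $\Var[F]\le\cE(F)$. We obtain a universal $K_2$ such that $\CLS\le\Lambda+K_2$ whenever $a\ge\theta$. For $N=1$ the measure does not involve $\theta$. Hence $\CLS(1,s)\le\log(1+1/s)+K_2$ for every $s>0$.

Finally, let $a<\theta$ and $N\ge2$. The ensemble $\mu_{N-1,a+\theta}$ is covered by the first part, and its parameters are $a_2,\dots,a_N$. Lemma~\ref{lem:recursion} gives
\[
\CLS(N,a)\le\frac1N\sum_{k=2}^N\log\Big(1+\frac1{a_k}\Big)+\frac1N\log\Big(1+\frac1a\Big)+K_2=\Lambda+K_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor}}]
Since $a_k\le b$, we always have
\[
\Lambda\ge\max\Big\{\log\Big(1+\frac1b\Big),\ \frac1N\log\Big(1+\frac1a\Big)\Big\}.
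\]
If $M\ge N$, then $a_k\ge kb/N$. As $\sum_{k\le N}\log(N/k)\le N$, this gives $\Lambda\le\log(1+1/b)+1$. In general, $a_k\ge(k-1)b/(N-1)$ for $k\ge2$, and in the same way
\[
\Lambda\le\frac1N\log\Big(1+\frac1a\Big)+\log\Big(1+\frac1b\Big)+1.
\]
Both assertions now follow from Theorem~\ref{thm:LS}, since $b=\beta M/2$.
\end{proof}

\end{document}
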